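# Dimension-Free Complexity of Subset Simulation and Reliability-Based Design with Lipschitz Limit-State Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of evaluations that subset simulation with fixed levels needs to estimate a small probability $p=P\{g(U)\le 0\}$, where $U$ is standard normal and $g$ is any 1-Lipschitz function. For a fixed relative error, the bound is $\Lambda$ times a power of $\log(1/p)$. The number $\Lambda$ depends only on the law of $g(U)$ and measures its excess over the Gaussian isoperimetric bound. The dimension does not enter, and no convexity, connectedness, or mixing is assumed. When the reliability index is a smooth concave function of the level, no algorithm improves on this bound in high dimension by more than logarithmic factors. In particular, if $g$ grows at rate at least $\kappa\in(0,1)$ along some direction, the optimal worst-case cost is $p^{-(1-\kappa)/(1+\kappa)}$ up to such factors. Given smooth dependence on the design and a feasible start, the same exponent is optimal for computing an approximate Fritz John point of a reliability-based design problem.

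**Key Words.** Reliability-based optimal design, rare events, subset simulation, oracle complexity, Gaussian isoperimetric inequality.

## 1. Introduction

Structures and mechanical systems are designed to fail rarely. Once the uncertain quantities have been transformed into a standard normal vector $U$ in $\mathbb R^m$, the designer faces the problem

$$
(\mathrm P)\qquad \min_{x\in X}\Big\{c_0(x)+\sum_{k\in K}c_k(x)p_k(x)\ \Big|\ p_k(x)\le \hat p_k,\ k\in K\Big\},\tag{1a}
$$

$$
p_k(x)=P\{g_k(x,U)\le 0\},\qquad k\in K=\{1,\dots,K_g\}.\tag{1b}
$$

The bounds $\hat p_k$ are tiny, $m$ may be very large, and the limit-state functions $g_k$ are usually available only through a simulation code.

Royset and Polak (Ref. 1) solve the equation $g_k=0$ for one component of $u$ and sample the other components from a fixed normal density. They prove that the accumulation points of the resulting algorithm are stationary. They do not bound its work, and they single out small failure probabilities as the case in which the work becomes large. We ask how large it has to be.

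The standard method for small probabilities in high dimension is subset simulation (Ref. 2), often run with the Gaussian proposals of Ref. 3. Its unbiasedness for fixed levels and its asymptotic variance are known (Ref. 4). However, the variance depends on how well Markov chains mix inside the level sets of $g_k$. These sets may be disconnected, and the method can miss the dominant part of the failure domain (Ref. 5). A similar effect is known for splitting of Markov processes (Ref. 6). Finite-sample bounds for multimodal targets assume a decomposition into pieces with good local mixing (Refs. 7–8).

Other methods have guarantees under structural assumptions, such as convexity of the set (Ref. 9) or control of its geometry near a dominating point (Ref. 10). For Lipschitz limit-state functions, Ref. 11 gives optimal deterministic rates, which deteriorate with the dimension. The closest dimension-free work that we know is Ref. 12, on the query cost of sampling from a Gaussian measure reweighted by $e^f$ with $f$ Lipschitz. A failure event is not a reweighting of that kind. After one variable is integrated out as in Ref. 1, it gives $f=\log\Phi(h)$, whose slope grows as $h\to-\infty$.

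In this paper, we show that mixing is not needed. The chains may be trapped in a small part of a level set, but Gaussian isoperimetry forces each such part to grow at a definite rate as the level rises. This gives three results.

- For every Lipschitz limit-state function, a fixed-level version of subset simulation has a dimension-free error bound that depends only on the law of $g(U)$ (Theorem 4.1). To our knowledge, no such bound was known.
- In high dimension, the bound is optimal among all algorithms, up to logarithmic factors, for laws whose reliability index is smooth and concave in the level (Theorem 4.3).
- Under a quantitative form of the transversality condition of Ref. 1, with constant $\kappa$, the optimal exponent of $1/p$ is $(1-\kappa)/(1+\kappa)$. For smooth design dependence and a feasible start, this is also the exponent for finding approximately stationary designs (Theorems 4.2 and 4.4). Sampling from a fixed density, as in Ref. 1, has exponent at least $1-\kappa^2$ (Proposition 4.2).

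For $\kappa=1/\sqrt2$, the optimal exponent is about $0.17$, against at least $0.5$ for a fixed density and $1$ for crude Monte Carlo simulation.

The proofs use several known devices. These are the martingale decomposition for particle methods (Refs. 4, 7), the truncation used with spectral profiles (Ref. 13), semigroup smoothing (Ref. 14), and the Maurey–Pisier rotation (Ref. 15). The lower bounds hide a random direction, as do those of Refs. 12 and 16. The new step is the comparison of consecutive level sets in Lemma 3.2 and Proposition 4.1.

## 2. Definition of the Limit-State Functions

Until Section 4.2, we fix the design and the failure mode, and write $g:\mathbb R^m\to\mathbb R$ for the limit-state function. We write $u=(u^1,\bar u)$ with $\bar u\in\mathbb R^{m-1}$. Integrals over $\mathbb R^m$ are taken with respect to the standard normal measure $\gamma$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. The letters $C$ and $c$ denote positive absolute constants.

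Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda(b)=\varphi(b)/\Phi(-b)$. We use the classical facts

$$
(\log\Phi(-b))'=-\lambda(b),\qquad 0<\lambda'(b)<1,\qquad b_+<\lambda(b)<b_++1.\tag{2}
$$

We set

$$
P_g(r)=\gamma\{g\le r\},\qquad p=P_g(0).
$$

The reliability index at level $r$ is $-\Phi^{-1}(P_g(r))$.

**Assumption A1.** The function $g$ is 1-Lipschitz.

Any increasing transformation that fixes zero preserves the failure domain and may be used to achieve this. Our main upper bound needs nothing else. The next assumption is used to evaluate it.

**Assumption A2.** There exist $\kappa\in(0,1]$ and a unit vector $e$ such that $g(u+ye)\ge g(u)+\kappa y$ for all $u\in\mathbb R^m$ and $y\ge0$.

The algorithms do not use $e$. If $e$ is the first coordinate vector, the failure domain is $\{u^1\le h(\bar u)\}$, as in Ref. 1. Conversely, if $h$ has Lipschitz constant $\sqrt{1-\kappa^2}/\kappa$, then $\kappa(u^1-h(\bar u))$ satisfies both assumptions. We set

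$$
\alpha=(1-\kappa)/(1+\kappa).
$$

## 3. Properties of the Failure Probability

The Gaussian isoperimetric inequality (Ref. 17), combined with the coarea formula, states that every bounded Lipschitz function $w\ge0$ satisfies

$$
\int|\nabla w|\ \ge\ \int_0^\infty\varphi\big(\Phi^{-1}(\gamma\{w>y\})\big)\,dy .
$$

Since $\lambda$ is increasing, it follows that

$$
\gamma\{w>0\}\le\Phi(-b)\quad\Longrightarrow\quad\int|\nabla w|\ge\lambda(b)\int w.\tag{3}
$$

In its form for sets, the inequality shows that Assumption A1 and $p=\Phi(-\beta)$ imply $P_g(r)\ge\Phi(r-\beta)$ for $r\ge0$. Equality holds for affine functions with unit gradient. For a reference probability $\bar p=\Phi(-\bar\beta)$, we define the *isoperimetric excess*

$$
\Lambda(g,\bar p)=\sup_{r\ge0}\ \frac{P_g(r)}{\Phi(r-\bar\beta)}.\tag{4}
$$

Always $1\le\Lambda(g,\bar p)\le1/\bar p$. The main case is $\bar p=p$.

**Lemma 3.1.** Let $\beta\ge0$, and let $G:\mathbb R\to\mathbb R$ be strictly decreasing and 1-Lipschitz, with $G(\beta)=0$. Put

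$$
g_0(u)=G(-u^1),\qquad A(b)=\beta-G(b),\qquad t^2=\max_{0\le b\le\beta}\big(A(b)^2-b^2\big),\quad t\ge 0.\tag{5}
$$

Then,

$$
e^{t^2/2}\le\Lambda(g_0,\Phi(-\beta))\le3(\beta+1)e^{t^2/2}.
$$

If $G(b)=\kappa(\beta-b)$, then $t^2=\alpha\beta^2$.

**Proof.** For $0\le b\le\beta$, we have $b\le A(b)\le\beta$. At $r=G(b)$, the ratio in (4) equals

$$
\frac{\Phi(-b)}{\Phi(-A(b))}=e^{(A(b)^2-b^2)/2}\,\frac{\lambda(A(b))}{\lambda(b)}.
$$

By (2), the last factor lies between $1$ and $(\beta+1)/\lambda(0)$. For $r>G(0)$, the ratio is at most twice its value at $r=G(0)$, because $P_{g_0}(G(0))=1/2$. Since $2/\lambda(0)<3$, both bounds follow. In the affine case, the maximum in (5) is attained at $b=\kappa\beta/(1+\kappa)$, where $A(b)=\beta/(1+\kappa)$. □

**Theorem 3.1.**

(i) If Assumptions A1 and A2 hold and $p\le\bar p\le1/2$, then $\Lambda(g,\bar p)\le3(\bar\beta+1)\,\bar p^{-\alpha}$.

(ii) For a series system, $\Lambda(\min_j g_j,\bar p)\le\sum_j\Lambda(g_j,\bar p)$.

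**Proof.** By the Neyman–Pearson lemma, translating a Borel set $S$ by a distance $y$ lowers $\Phi^{-1}(\gamma(S))$ by at most $y$. By Assumption A2, the translate of $\{g\le r\}$ by $-(r/\kappa)e$ lies in $\{g\le0\}$. Hence, $P_g(r)\le\Phi(r/\kappa-\bar\beta)$. The right-hand side is $P_{g_0}(r)$ for $G(b)=\kappa(\bar\beta-b)$. Item (i) now follows from Lemma 3.1 and $e^{\bar\beta^2/2}\le1/\bar p$. Item (ii) is the union bound. □

The next lemma says that a function with small support and small gradient cannot keep most of its mass below a given level.

**Lemma 3.2.** Let Assumption A1 hold. Let $w\ge0$ be bounded and Lipschitz, with $\gamma\{w>0\}\le\Phi(-b)$. Then, for $r<r'$,

$$
\int_{g\le r}w\ \le\ e^{-\lambda(b)(r'-r)}\int_{g\le r'}w+(r'-r)\int_{g\le r'}|\nabla w|.\tag{6}
$$

**Proof.** Write $\lambda=\lambda(b)$ and $\rho=e^{-\lambda(r'-r)}$, and define

$$
\chi(u)=\big(e^{-\lambda(g(u)-r)_+}-\rho\big)_+.
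$$

This function equals $1-\rho$ on $\{g\le r\}$, vanishes on $\{g\ge r'\}$, and is at most $\lambda(r'-r)$. Almost everywhere, $|\nabla\chi|\le\lambda(\chi+\rho)$ on $\{r<g\le r'\}$ and $\nabla\chi=0$ elsewhere. Applying (3) to $w\chi$, we obtain

$$
\lambda\int w\chi\le\int\chi|\nabla w|+\lambda\int_{r<g\le r'}w(\chi+\rho).
$$

After cancellation, this reads

$$
\lambda\Big(\int_{g\le r}w-\rho\int_{g\le r'}w\Big)\le\int\chi|\nabla w|,
$$

which implies (6). □

## 4. Algorithm

We first estimate one failure probability, then use the estimator to solve problem P, and finally show that the resulting exponents cannot be improved.

### 4.1. Approximation Result

For an integer $B\ge2$, let

$$
I=B^2,\qquad r_i=B-i/B,\qquad\mathcal F_i=\{g\le r_i\},\qquad s=1/(4B^4),\qquad T=64B^{10}.\tag{7}
$$

Thus, $\mathcal F_0\supset\dots\supset\mathcal F_I=\{g\le0\}$. A *move at level $i$* from $u\in\mathcal F_i$ draws a standard normal vector $\xi$ and proposes $u\cos s+\xi\sin s$. The proposal is accepted if it lies in $\mathcal F_i$; otherwise, the point stays at $u$. Each move costs one evaluation of $g$. Its transition operator $M_i$ is reversible with respect to the restriction of $\gamma$ to $\mathcal F_i$.

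**Algorithm 4.1.** Subset Simulation with Fixed Levels.

*Parameters.* Integers $B\ge2$ and $N\ge1$.

*Step 0.* Draw independent standard normal vectors $U_{0,1},\dots,U_{0,N}$. Set $Z_{-1}=1$ and $i=0$.

*Step 1.* Let $S_i=\{j\mid U_{i,j}\in\mathcal F_i\}$ and $Z_i=Z_{i-1}|S_i|/N$. If $Z_i=0$ or $i=I$, return $p_N=Z_i$.

*Step 2.* Independently for $j=1,\dots,N$, choose $l$ uniformly in $S_i$, and let $U_{i+1,j}$ be the result of $T$ moves at level $i$ from $U_{i,l}$. Increase $i$ by one and repeat from Step 1.

The analysis rests on the probability $q_i(u)$ that a single point, started from $u$ at level $i$, passes all the remaining tests. Thus, $q_I$ is the indicator function of $\mathcal F_I$, and

$$
q_i=M_i^Tq_{i+1}\ \text{ on }\mathcal F_i,\qquad q_i=0\ \text{ elsewhere},
$$

where $M_i^T$ is the $T$th power of $M_i$. By reversibility, $\int q_i=p$. The next result shows that this mass is spread over a set whose measure is not much less than $\Phi(r_i-\bar\beta)$.

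**Proposition 4.1.** Let Assumption A1 hold, and let $\max\{p,\Phi(-B)\}\le\bar p<1$. Then,

$$
\|q_i\|^2\le CB^2\,\bar p^2/\Phi(r_i-\bar\beta),\qquad i=0,\dots,I.
$$

**Proof.** See the Appendix. □

**Theorem 4.1.** Let Assumption A1 hold, let $\max\{p,\Phi(-B)\}\le\bar p<1$, and let $0<\epsilon<1$. Algorithm 4.1 is unbiased and uses at most $65B^{12}N$ evaluations of $g$. If

$$
N\ge CB^6\Lambda(g,\bar p)/\epsilon^2,\tag{8}
$$

then $|p_N-p|\le\epsilon\bar p$ with probability at least $3/4$.

**Proof.** The number of evaluations is at most $N(1+IT)$. If the algorithm stops early, we set the later $Z_i$ equal to zero and define the later points arbitrarily. Let $E_i$ denote expectation conditional on the generations $0,\dots,i$. For bounded measurable $f$ and $i<I$, Step 2 gives

$$
E_i[Z_if(U_{i+1,j})]=\frac{Z_{i-1}}N\sum_{l\in S_i}(M_i^Tf)(U_{i,l}).\tag{9a}
$$

By induction and reversibility,

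$$
E[Z_if(U_{i+1,j})]=\int_{\mathcal F_i}f.\tag{9b}
$$

In particular, $E[Z_i]=P_g(r_i)$. Define

$$
W_i=\frac{Z_{i-1}}N\sum_{j=1}^Nq_i(U_{i,j}).
$$

By (9a), this is a martingale. Also, $E[W_0]=p$ and $W_I=p_N$, which proves unbiasedness. Since the points of a generation are conditionally independent,

$$
E_i[(W_{i+1}-W_i)^2]\le(Z_i/N)\,E_i[Z_i\,q_{i+1}(U_{i+1,1})^2].\tag{9c}
$$

Let $\Omega_i=\{Z_i\le8IP_g(r_i)\}$. By the Markov inequality, $\Omega_0,\dots,\Omega_{I-1}$ all occur with probability at least $7/8$. In that case, $p_N-p$ equals

$$
Y=W_0-p+\sum_{i<I}1_{\Omega_i}(W_{i+1}-W_i).
$$

The terms of $Y$ are orthogonal. Hence, by (9b) and (9c),

$$
N\,E[Y^2]\le\|q_0\|^2+8I\sum_{i<I}P_g(r_i)\|q_{i+1}\|^2.
$$

Since $\bar\beta\le B$, we have $\Phi(r_0-\bar\beta)\ge1/2$. By (2), we also have $\Phi(r_i-\bar\beta)\le e^{3/2}\Phi(r_{i+1}-\bar\beta)$. Proposition 4.1 therefore gives

$$
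E[Y^2]\le CB^6\Lambda(g,\bar p)\,\bar p^2/N.
$$

If the constant in (8) is large enough, the Chebyshev inequality yields $P\{|Y|>\epsilon\bar p\}\le1/8$. □

Taking $\bar p=p$ and the smallest admissible $B$, we obtain a relative error $\epsilon$ from $O(\Lambda(g,p)\epsilon^{-2}\log^9(1/p))$ evaluations. The median of $O(\log(1/\omega))$ independent runs reduces the error probability to $\omega$.

**Corollary 4.1.** Let Assumptions A1 and A2 hold, with $\kappa$ known, and let $0<\hat p\le1/4$. With

$$
C\epsilon^{-2}\,\hat p^{-\alpha}\log^{10}(1/\hat p)\tag{10}
$$

evaluations, Algorithm 4.1 achieves $|p_N-p|\le\epsilon\max\{p,\hat p\}$ with probability at least $3/4$. If $g$ is the minimum of $J$ such functions, each with its own direction, then $J$ times as many evaluations suffice.

**Proof.** Let $B\ge2$ be the least integer with $\Phi(-B)\le\hat p$, and let $\bar p=\max\{p,\hat p\}$. If $\bar p\le1/2$, combine Theorems 3.1 and 4.1. If $1/2<\bar p<1$, use $\Lambda(g,\bar p)\le2$ instead. If $p=1$, then $p_N=1$ almost surely. □

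### 4.2. Implementable Algorithm

Let $X=\{x\in\mathbb R^n\mid f_j(x)\le0,\ K_g<j\le J_f\}$, where these functions and the costs $c_k$ are given explicitly. Define

$$
f_0=c_0+\sum_{k\in K}c_kp_k,\qquad f_k=p_k/\hat p_k-1,\quad k\in K.
$$

At a feasible design, we use the optimality function of Refs. 1 and 18,

$$
\theta(x)=\min_{d\in\mathbb R^n}\Big\{\max\Big[\langle\nabla f_0(x),d\rangle,\ \max_{j\ge1}\big(f_j(x)+\langle\nabla f_j(x),d\rangle\big)\Big]+\tfrac12|d|^2\Big\}.\tag{11}
$$

It is nonpositive and vanishes exactly at the Fritz John points. We divide by $\hat p_k$ because otherwise every feasible design would look nearly stationary when $\hat p_k$ is small.

**Assumption A3.** There exist known constants $\kappa\in(0,1]$ and $L\ge1$ with the following properties.

(i) For each $k$, $0<\hat p_k\le1/4$, and $g_k(x,\cdot)$ satisfies Assumptions A1 and A2 for all $x\in\mathbb R^n$, with a direction independent of $x$. In orthonormal coordinates whose first axis is that direction, write the failure domain as $\{u^1\le h_k(x,\bar u)\}$.

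(ii) The functions $h_k(\cdot,\bar u)$, $c_0$, $\hat p_kc_k$, and $f_j$, $j>K_g$, are twice continuously differentiable. Their gradients and Hessians have norm at most $L$, and $|\hat p_kc_k|\le L$.

(iii) The objective is nonnegative on the feasible set, and a feasible $x_1$ with $f_0(x_1)\le L$ is given.

Let $\hat p=\min_k\hat p_k$, and let $B\ge2$ be the least integer with $\Phi(-B)\le\hat p$. With a sufficiently large $C$, put

$$
H=CK_gL^3B^2,\qquad\zeta=\epsilon/(24H^2\sqrt n),\qquad i_{\max}=\lceil6LH^2/\epsilon\rceil+1.\tag{12}
$$

The following is the Polak–He method (Ref. 18) with a fixed stepsize and estimated data.

**Algorithm 4.2.** Algorithm for Problem P.

*Parameters.* $\epsilon,\omega\in(0,1)$.

*Step 0.* Set $i=1$.

*Step 1.* Estimate each $p_k$ at $x_i$ and at the $n$ points obtained by adding $\zeta$ to one coordinate. Use medians of fresh runs of Algorithm 4.1, so that each error is at most $(\zeta^2/8)\max\{p_k,\hat p_k\}$ except with probability $\omega/(K_g(n+1)i_{\max})$.

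*Step 2.* Solve (11) with the estimated values and their forward differences. Let $\tilde\theta$ be the minimum and $\tilde d$ the minimizer.

*Step 3.* If $\tilde\theta\ge-\epsilon/2$ or $i=i_{\max}$, return $x_i$. Otherwise, set $x_{i+1}=x_i+\tilde d/(2H^2)$, increase $i$ by one, and repeat from Step 1.

**Theorem 4.2.** Let Assumption A3 hold. With probability at least $1-\omega$, Algorithm 4.2 returns a feasible design with $\theta(x)\ge-\epsilon$. The number of limit-state evaluations is at most $\hat p^{-\alpha}$ times a fixed polynomial in $n$, $K_g$, $L$, $1/\epsilon$, $\log(1/\omega)$, and $\log(1/\hat p)$. It does not depend on $m$.

**Proof.** See the Appendix. □

### 4.3. Lower Bounds

We now allow any adaptive randomized algorithm with a fixed budget of evaluations. We also make evaluations more informative. An evaluation at $u$ reveals $g$ and all its derivatives on the whole line through $u$ parallel to the first axis. Thus, the root finding of Ref. 1 counts as a single evaluation.

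Throughout this subsection, $\beta$ exceeds an absolute constant, $p_0=\Phi(-\beta)$, and $m\ge\beta^6+1$. A dimension of order $\log^3(1/p_0)$ is therefore enough.

**Theorem 4.3.** Let $G$ and $g_0$ be as in Lemma 3.1, with $G$ concave and infinitely differentiable. Let $\mathcal G$ be the class of infinitely differentiable 1-Lipschitz functions $g$ such that

$$
P_{g_0}(r)\le P_g(r)\le6P_{g_0}(r),\qquad r\ge0.
$$

Suppose that an algorithm estimates $P_g(0)$ within relative error $1/3$, with probability at least $3/4$, for every $g\in\mathcal G$. Then, its budget is at least

$$
c\,\Lambda(g_0,p_0)/\beta-1.
$$

Algorithm 4.1 achieves this accuracy with budget $C\beta^{18}\Lambda(g_0,p_0)$.

If $G(b)=\kappa(\beta-b)$, the lower bound holds for the subclass with $\partial g/\partial u^1\equiv\kappa$, and it is at least $c\,p_0^{-\alpha}/\beta^2-1$.

**Proof.** See the Appendix. □

Concavity of $G$ means that the reliability index $G^{-1}(r)$ of $g_0$ is concave in the level. The last statement shows that the exponent in (10) is optimal. The same is true for design.

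**Theorem 4.4.** Fix $\kappa\in(0,1)$, and let $\beta$ be sufficiently large in terms of $\kappa$. Consider the problems that satisfy Assumption A3 with $n=K_g=1$, $L=2$, and $\hat p_1=2p_0$. An algorithm that returns a feasible design with $\theta(x)\ge-1/(6\beta)$, with probability at least $3/4$ for each such problem, needs at least $c\,\hat p_1^{-\alpha}/\beta$ evaluations.

**Proof.** See the Appendix. □

Finally, consider the estimator of Ref. 1 with an arbitrary positive sampling density $\pi$ on $\mathbb R^{m-1}$,

$$
\frac1N\sum_{j=1}^N\Phi(h(\bar U_j))\,\frac{\varphi_{m-1}(\bar U_j)}{\pi(\bar U_j)},\qquad\bar U_j\sim\pi,\tag{13}
$$

where $\varphi_{m-1}$ is the standard normal density.

**Proposition 4.2.** Let $\sigma=\sqrt{1-\kappa^2}$ and suppose that $\sigma\beta\ge2$. For every $\pi$, there is an affine $g$ satisfying Assumptions A1 and A2 along the first axis, with $p=p_0$, that has the following property. If $N\le c\exp((\sigma\beta-2)^2/2)$, then (13) is less than $p_0/2$ with probability at least $0.9$.

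**Proof.** See the Appendix. □

For fixed $\kappa$, this threshold is $p_0^{-(1-\kappa^2)+o(1)}$. Its exponent is $(1+\kappa)^2$ times the optimal one.

## 5. Example

We check Assumptions A1 and A2 for the short column of Ref. 1. Its two bending moments, axial force, and yield strength are independent lognormal variables with coefficients of variation $0.3$, $0.3$, $0.2$, and $0.1$. In standard normal variables, the column fails when

$$
\sum_{l=1}^3w_l(x)\exp\langle a_l,u\rangle\ge1.
$$

Here, $w_l(x)>0$ and, to four decimals,

$$
a_1=(0.2936,0,0,-0.0998),\quad a_2=(0,0.2936,0,-0.0998),\quad a_3=(0,0,0.3961,-0.1995).
$$

The original limit-state function is not Lipschitz, but the same failure domain is described by

$$
g(x,u)=-\frac1{|a_3|}\log\sum_{l=1}^3w_l(x)\exp\langle a_l,u\rangle.
$$

Its gradient in $u$ is a convex combination of the vectors $-a_l/|a_3|$. Since $a_3$ is the longest of the $a_l$, Assumption A1 holds.

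For $e=(-2,-2,-1,2)/\sqrt{13}$, each $-\langle a_l,e\rangle$ exceeds $0.218$, while $|a_3|<0.444$. Hence, Assumption A2 holds for every design with $\kappa=0.49$, which gives $\alpha<0.35$.

The same argument applies to any posynomial in lognormal variables whose exponent vectors $a_l$ have a convex hull that avoids the origin. One may take $\kappa$ to be the distance from the origin to that hull, divided by $\max_l|a_l|$.

## 6. Conclusions

For Lipschitz limit-state functions, the isoperimetric excess bounds the cost of fixed-level subset simulation in every dimension, whatever the shape of the failure domain. Under transversality, the resulting exponent $(1-\kappa)/(1+\kappa)$ is optimal in the high-dimensional worst case, both for reliability analysis and, under Assumption A3, for finding approximately stationary designs.

The results determine exponents and do not provide practical tuning. The constants and logarithmic factors are large, and we do not claim that the dependence on $\epsilon$ is optimal. Choosing $N$ requires a bound on $\Lambda$, such as the one in Theorem 3.1. We have not analyzed adaptively chosen levels, and we do not know the optimal cost for a prescribed law whose reliability index is not concave.

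## 7. Appendix: Proofs

Let $U$ and $\xi$ be independent standard normal vectors, and let $U_y=U\cos y+\xi\sin y$. The Dirichlet form of $M_i$ is

$$
\mathcal E_i(\psi)=\int_{\mathcal F_i}\psi\,(\psi-M_i\psi)=\tfrac12E\big[(\psi(U_s)-\psi(U))^2;\ U\in\mathcal F_i,\ U_s\in\mathcal F_i\big].
$$

**Lemma 7.1.** Let Assumption A1 hold, and let $\bar p\ge\Phi(-B)$, $b\in\mathbb R$, and $i<I$. Let $\psi:\mathbb R^m\to[0,1]$ be measurable, vanish outside $\mathcal F_i$, and satisfy $\int\psi\le\bar p$. Then, with $\rho=\exp(-\lambda(b)(B^{-1}-B^{-3}))$,

$$
\int_{\mathcal F_{i+1}}\psi^2\le(\rho+B^{-2})\|\psi\|^2+128B^8\mathcal E_i(\psi)+3\bar p^2/\Phi(-b).\tag{14}
$$

**Proof.** We first show that one proposal rarely changes $g$ by much. For each $y$, the vectors $U_y$ and $U_y'=dU_y/dy$ are independent and standard normal. If $g$ is smooth, the Jensen inequality gives, for $\mu>0$,

$$
E\,e^{\mu(g(U_s)-g(U))}\le\frac1s\int_0^sE\,e^{\mu s\langle\nabla g(U_y),U_y'\rangle}dy\le e^{\mu^2s^2/2}.
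$$

The bound extends to 1-Lipschitz $g$ by mollification. Hence, by (7),

$$
P\{g(U_s)-g(U)>B^{-3}\}\le e^{-8B^2}.\tag{15a}
$$

Next, define

$$
f(u)=E\,\psi(u\cos s+\xi\sin s),\qquad D(u)=E\big(\psi(u\cos s+\xi\sin s)-\psi(u)\big)^2.
$$

The function $f$ is smooth, bounded, and Lipschitz, with $\int f=\int\psi$ and $\|f\|\le\|\psi\|$. Differentiating the normal density gives

$$
\nabla f(u)=\cot s\ E\big[\xi\,(\psi(u\cos s+\xi\sin s)-\psi(u))\big].
$$

We apply the Cauchy–Schwarz inequality to $f-\psi$ and to each directional derivative of $f$, and obtain

$$
|f-\psi|^2\le D,\qquad|\nabla f|^2\le D/s^2.\tag{15b}
$$

Let $r'=r_i-B^{-3}$ and $\Delta=\int_{g\le r'}D$. If $g(U)\le r'$, then either $U_s\in\mathcal F_i$ or the event in (15a) occurs. Therefore,

$$
\Delta\le2\mathcal E_i(\psi)+e^{-8B^2}.\tag{15c}
$$

Put $\tau=\bar p/\Phi(-b)$ and $w=(f-\tau)_+^2$. By the Markov inequality, $\gamma\{w>0\}\le\Phi(-b)$. Also, $w\le f^2\le w+2\tau f$ and $|\nabla w|\le2f|\nabla f|$. Lemma 3.2 with $r=r_{i+1}$, together with (15b), yields

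$$
\int_{\mathcal F_{i+1}}f^2\le\rho\|\psi\|^2+8B^3\|\psi\|\sqrt\Delta+2\bar p^2/\Phi(-b).
$$

Since $\psi^2-f^2\le2\psi|\psi-f|$, replacing $f$ by $\psi$ on the left adds at most $2\|\psi\|\sqrt\Delta$. The two mixed terms together are at most

$$
16B^3\|\psi\|\sqrt\Delta\le B^{-2}\|\psi\|^2+64B^8\Delta.
$$

Finally, for $B\ge2$,

$$
64B^8e^{-8B^2}\le e^{-2B^2}\le\Phi(-B)^2\le\bar p^2/\Phi(-b).
$$

Thus, (14) follows from (15c). □

**Proof of Proposition 4.1.** The operator $M_i$ is a self-adjoint contraction on $L^2(\mathcal F_i,\gamma)$. It is the sum of two operators: the compression to $\mathcal F_i$ of the Ornstein–Uhlenbeck operator $\psi\mapsto f$ used above, and multiplication by the rejection probability. Both are positive semidefinite, so the spectrum of $M_i$ lies in $[0,1]$.

Let $a_i=\|q_i\|^2$ and $b_i=\bar\beta-r_i\le B$. Fix $i<I$, and let $\psi=M_i^Tq_i=M_i^{2T}q_{i+1}$, extended by zero outside $\mathcal F_i$. Then, $0\le\psi\le1$, $\int\psi=p$, and $\|\psi\|^2\le a_i$. Since $y^{2T}(1-y)\le1/(2T)$ on $[0,1]$, the spectral theorem gives

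$$
\mathcal E_i(\psi)\le a_i/(2T).
$$

Apply Lemma 7.1 with $b=b_i$, and write $\rho_i$ for the corresponding $\rho$. We obtain

$$
\int_{\mathcal F_{i+1}}\psi^2\le Q_ia_i+D_i,\qquad Q_i=\rho_i+2B^{-2},\quad D_i=3\bar p^2/\Phi(-b_i).
$$

By self-adjointness, $a_i=\int\psi q_{i+1}$. Since $q_{i+1}$ vanishes outside $\mathcal F_{i+1}$, the Cauchy–Schwarz inequality gives $a_i^2\le a_{i+1}(Q_ia_i+D_i)$. It follows that

$$
a_i\le Q_ia_{i+1}+D_i/Q_i.\tag{16}
$$

Indeed, if $a_i>Q_ia_{i+1}$, then $a_i(a_i-Q_ia_{i+1})\le a_{i+1}D_i\le a_iD_i/Q_i$.

By (2), $\lambda(b_i)\le3B/2$, so that $\rho_i\ge e^{-3/2}$. Again by (2),

$$
\Phi(-b_i)/\Phi(-b_{i+1})\le\exp\big(\lambda(b_i)/B+1/(2B^2)\big).
$$

Consequently,

$$
Q_i\,\frac{\Phi(-b_i)}{\Phi(-b_{i+1})}\le\big(1+2e^{3/2}B^{-2}\big)\exp\Big(\frac{\lambda(b_i)}{B^3}+\frac1{2B^2}\Big)\le e^{11/B^2}.
$$

Set $y_i=a_i\Phi(-b_i)/\bar p^2$. Then, $y_I=p/\bar p\le1$, and (16) gives $y_i\le e^{11/B^2}y_{i+1}+14$. Since $I=B^2$, we conclude that $y_i\le e^{11}(1+14B^2)$ for all $i$. □

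**Proof of Theorem 4.2.** We have $p_k(x)=E\,\Phi(h_k(x,\bar U))$, and Assumption A3(ii) allows us to differentiate twice under the expectation. For all real $y$,

$$
(1+|y|)\varphi(y)\le CB^2\big(\Phi(y)+\Phi(-B)\big).
$$

For $y\ge-B$, this follows from (2). For $y<-B$, the left-hand side is smaller than its value at $-B$. Hence, the gradient and Hessian of $p_k$ have norm at most $CL^2B^2(p_k+\hat p_k)$.

Take the constant in (12) large enough. By the Gronwall inequality, $p_k\le2\hat p_k$ within distance $1/H$ of any feasible design. In that neighborhood, the gradients and Hessians of all the $f_j$, $j\ge0$, have norm at most $H$.

With probability at least $1-\omega$, all estimates in Step 1 have the stated accuracy. Assume this, and suppose that $x_i$ is feasible. The estimated values of the $f_j$ are then in error by at most $H\zeta^2/4$. The estimated gradients are in error by at most

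$$
\sqrt n\,(H\zeta/2+H\zeta/2)=\epsilon/(24H).
$$

The minimizer in (11) is the negative of a convex combination of the gradients, and likewise for the estimated problem. Both minimizers therefore lie in the ball $|d|\le2H$. On this ball, the exact and estimated objectives differ by at most $\epsilon/8$.

If $\tilde\theta\ge-\epsilon/2$, it follows that $\theta(x_i)\ge-\epsilon$. Otherwise, the exact objective of (11) at $\tilde d$ is at most $-3\epsilon/8$. Let $\mu=1/(2H^2)$, so that $|\mu\tilde d|\le1/H$ and $\mu H\le1$. For $j\ge1$, the Taylor formula gives

$$
f_j(x_i+\mu\tilde d)\le(1-\mu)f_j(x_i)+\mu\big(f_j(x_i)+\langle\nabla f_j(x_i),\tilde d\rangle+\tfrac12|\tilde d|^2\big)\le0.
$$

In the same way, $f_0(x_i+\mu\tilde d)\le f_0(x_i)-3\mu\epsilon/8$. Thus, all iterates are feasible. By Assumption A3(iii), at most $16LH^2/(3\epsilon)$ such steps are possible, so the test on $\tilde\theta$ succeeds by iteration $i_{\max}$. The count of evaluations follows from (12) and Corollary 4.1. □

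For the lower bounds, let $R=\sqrt{m-1}+3\beta$. Gaussian concentration gives

$$
P\{|\bar U|>R-1\}\le e^{-(3\beta-1)^2/2}\le p_0/100.\tag{17a}
$$

Let $v$ be uniform on the unit sphere of $\mathbb R^{m-1}$. A cap $\{v^1\ge a\}$, $a\ge0$, has probability at most $e^{-(m-1)a^2/2}$ (Lemma 2.2 of Ref. 19). Since $(m-1)/R^2\ge1-6/\beta^2$, we have

$$
P\{\langle v,z\rangle\ge y\}\le e^{3-y^2/2},\qquad|z|\le R,\quad0<y\le\beta.\tag{17b}
$$

**Proof of Theorem 4.3.** For $g\in\mathcal G$, we have $\Lambda(g,P_g(0))\le6\Lambda(g_0,p_0)$. The upper bound thus follows from Theorem 4.1 with $B=\lceil\beta\rceil$.

For the lower bound, let $A$ and $t$ be as in (5). By Lemma 3.1, the claim is empty for $t<2$ when $c$ is small. It suffices to prove that the budget is at least $ce^{t^2/2}$ when $t\ge2$.

The function $A$ is convex, with $0<A'\le1$ and $A(\beta)=\beta$. Moreover, $A(0)>0$, since otherwise $t=0$. Hence, $A(b)^2-b^2$ has positive derivative at $0$ and vanishes at $\beta$. Its maximizer $b_*$ is therefore interior, and $A'(b_*)=b_*/A(b_*)$. Put

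$$
\kappa_*=b_*/A(b_*),\qquad\sigma_*=t/A(b_*)\ge t/\beta.
$$

Then, $\kappa_*^2+\sigma_*^2=1$. Since $A$ lies above its tangent at $b_*$,

$$
A(b)-\kappa_*b\ge\sigma_*t,\qquad b\in\mathbb R.\tag{18}
$$

Define $\beta'$ by $\Phi(-\beta')=4p_0$. By (2), $\beta-\beta'\le2/\beta$. Choose $\eta>0$ with $\Phi(-\beta'-\eta)\ge3.1p_0$. Let $\chi$ be a smooth function that vanishes on $(-\infty,0]$ and satisfies $0\le\chi'\le1$ and $\chi(y)\ge y-\eta$. Let $\Pi$ be a smooth radial 1-Lipschitz map of $\mathbb R^{m-1}$ into the ball of radius $R$ that is the identity on the ball of radius $R-1$. For a unit vector $v$, set

$$
\ell_v(u)=\beta'+\kappa_*u^1-\sigma_*\langle v,\Pi(\bar u)\rangle,\qquad g_v=g_0-\chi(g_0-\ell_v).
$$

The gradient of $g_v$ is a convex combination of those of $g_0$ and $\ell_v$. Hence, $g_v$ is smooth and 1-Lipschitz. Also,

$$
\min\{g_0,\ell_v\}\le g_v\le\min\{g_0,\ell_v+\eta\}.\tag{19}
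$$

By (17a), $\gamma\{\ell_v\le r\}$ differs from $\Phi(r-\beta')$ by at most $p_0/100$. For $r\ge0$, the log-concavity of $\Phi$ gives $\Phi(r-\beta')\le4\Phi(r-\beta)\le4P_{g_0}(r)$. It follows from (19) that

$$
g_v\in\mathcal G,\qquad P_{g_v}(0)\ge3p_0.
$$

On the other hand, (18) with $b=-u^1$ gives

$$
\ell_v(u)-g_0(u)\ge\sigma_*\big(t-\langle v,\Pi(\bar u)\rangle\big)-2/\beta.
$$

Thus, $g_v=g_0$ on the open set $\{\langle v,\Pi(\bar u)\rangle<t-2/t\}$, which is a union of lines parallel to the first axis.

Run an algorithm with budget $Q$ on $g_0$, and choose $v$ uniformly and independently of the run. By (17b), all its queries lie in this open set except with probability $Qe^{5-t^2/2}$. When they do, the run on $g_v$ with the same random numbers is identical. A correct answer is at most $4p_0/3$ for $g_0$ and at least $2p_0$ for $g_v$. Hence,

$$
3/4\le1/4+Qe^{5-t^2/2},\tag{20}
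$$

which is the required bound.

If $G(b)=\kappa(\beta-b)$, then $\kappa_*=\kappa$, so that $\partial g_v/\partial u^1\equiv\kappa$. The last assertion follows from Lemma 3.1 and $e^{\beta^2/2}\ge c/(\beta p_0)$. □

**Proof of Theorem 4.4.** Use $g_0$ and $g_v$ from the preceding proof, with $G(b)=\kappa(\beta-b)$. For $g$ equal to either of them, consider problem P with

$$
g_1(x,u)=g(u)+\kappa x,\quad c_0(x)=x+1,\quad c_1=0,\quad f_2(x)=x-1,\quad f_3(x)=-x-1.
$$

Here, $h_1(x,\bar u)=h(\bar u)-x$. By (17a) and (19),

$$
p_1(1)\le p_0+\Phi(-\beta'-\kappa)+p_0/100\le2p_0
$$

for large $\beta$. Hence, Assumption A3 holds with $x_1=1$ and $L=2$.

For $g_v$, every feasible design is positive, because $p_1(x)\ge3p_0$ when $x\le0$. For $g_0$, we have $p_1(x)=\Phi(-\beta-x)$. Thus, $f_1(x)\le-1/2$ and $|f_1'(x)|\le\beta$ on $[0,1]$. Taking $d=-1/(4\beta)$ in (11), we find that $\theta(x)\le-1/(5\beta)$ on $[0,1]$. A correct output for $g_0$ is therefore negative.

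The sign of the output distinguishes $g_0$ from $g_v$, and (20) applies with $t^2=\alpha\beta^2$. □

**Proof of Proposition 4.2.** For $c<1$, the claim is empty when $\sigma\beta=2$, so assume that $\sigma\beta>2$. Let

$$
S_v=\{\bar u\mid\langle v,\bar u\rangle\ge\sigma\beta-2,\ |\bar u|\le R\}.
$$

Averaging (17b) over $\pi$, we find a unit vector $v$ for which the $\pi$-probability of $S_v$ is at most $e^{3-(\sigma\beta-2)^2/2}$. Take

$$
g(u)=\beta+\kappa u^1-\sigma\langle v,\bar u\rangle.
$$

Under $\gamma$, the variables $W=\sigma\langle v,\bar U\rangle-\kappa U^1$ and $W'=\kappa\langle v,\bar U\rangle+\sigma U^1$ are independent and standard normal. Failure means $W\ge\beta$, and $\langle v,\bar U\rangle=\sigma W+\kappa W'$. By (17a), the terms of (13) with $\bar U_j\notin S_v$ have total expectation

$$
\gamma\{g\le0,\ \bar u\notin S_v\}\le(\Phi(-2)+0.01)p_0<0.04p_0.
$$

Their total is less than $p_0/2$ with probability at least $0.92$. For small $c$, there are no other terms with probability at least $0.99$. □
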